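# On the Worst-Case Training Error of Neural Networks with Squared Loss: Exact Asymptotics for Shallow Networks on Random Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christof (2021) quantifies the instability and the spurious local minima of squared-loss training problems by one number, the worst relative training error $\Theta$ over all label vectors. He proves $\Theta\le 1-1/n$ for a large class of neural networks on $n$ samples and asks for better estimates. We determine how far this bound can be improved when the architecture is fixed and $n\to\infty$. Let the inputs be drawn independently from a density on $\mathbb R^d$ that satisfies a decay and a positivity condition, for instance a Gaussian or the uniform density on a convex body. For networks with $p$ outputs and one hidden layer of width $w$, we prove that $np(1-\Theta)/\log n$ converges in probability to $2(d-1)\lfloor w/3\rfloor$ for the ReLU and the leaky ReLU, and to $2(d-1)\lfloor w/2\rfloor$ for the Heaviside function. For networks of any fixed depth with the activations and widths listed by Christof, $1-\Theta$ has order $\log n/n$ on such inputs if $d\ge2$, and no choice of inputs yields a larger order. For distinct collinear inputs, the order $1/n$ of the original bound cannot be improved.

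## 1. Introduction

This paper is concerned with the optimal value of the training problem

$$\inf_{f\in\mathcal F}\ \sum_{i=1}^n|f(x_i)-y_i|^2. \tag{1}$$

Here, $\mathcal F$ is the set of maps $\mathbb R^d\to\mathbb R^p$ realized by a fixed network architecture, $\mathbf x=(x_1,\dots,x_n)$ collects the inputs, and $y=(y_1,\dots,y_n)\in\mathbb R^{np}$ is the label vector. The worst relative training error is

$$\Theta=\Theta(\mathcal F,\mathbf x):=\sup_{|y|=1}\ \inf_{f\in\mathcal F}\ \sum_{i=1}^n|f(x_i)-y_i|^2 .$$

Thus $1-\Theta$ is the share of $|y|^2$ that the network can remove, whatever the labels are. For a linear model with fewer than $np$ parameters, this share is zero. Christof (2021) showed that it is at least $1/n$ for neural networks, and that it controls how badly (1) behaves.

Our main result identifies its leading term for shallow piecewise linear networks. For a ReLU network with one hidden layer of fixed width $w$, and for random inputs as in Assumption 1 below,

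$$1-\Theta=\Big(2(d-1)\Big\lfloor\frac w3\Big\rfloor+o(1)\Big)\frac{\log n}{np}\qquad\text{in probability.} \tag{2}$$

The labels may be chosen with full knowledge of the inputs. One half of (2) therefore constructs labels that resist all choices of the weights. The other half shows that no labels do better.

The paper is organized as follows. Section 2 summarizes the results and relates them to earlier work. Section 3 fixes the notation, and Section 4 treats inputs on a line as a toy problem. Section 5 proves a correlation theorem for abstract function systems. Section 6 applies it to neural networks and supplies the matching construction. Section 7 comments on what remains open.

## 2. Overview of the Results and Discussion of Related Work

### 2.1 Background

The number $\Theta$ is introduced in Christof (2021, Definition 8). The *improved expressiveness* on which that paper is built is equivalent to $\Theta<1$. Its lower bound for the jumps of the best approximation map (Theorem 15) and its cone of labels with spurious local minima (Theorem 22) are explicit in terms of $\Theta$. The only estimate given there for networks, $\Theta\le1-1/n$, comes from fitting a single sample. Sharper estimates, and the dependence of $\Theta$ on $\mathbf x$ and $n$, are left as open problems after Lemmas 32 and 38.

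### 2.2 Overview of the Main Theorems

In all statements, the architecture is fixed. The term *standard network* refers to the activations and widths in Setting 2.

- **(Exact Asymptotics for Shallow Networks)** Under Assumption 1, formula (2) holds for the ReLU and the leaky ReLU. It holds for the Heaviside function with $\lfloor w/2\rfloor$ in place of $\lfloor w/3\rfloor$. (See Theorem 12.)
- **(Exact Order for Standard Networks of Any Depth)** For all inputs, $1-\Theta\le C\log n/n$. If $d\ge2$, inputs as in Assumption 1 attain this order with high probability. (See Theorem 13.)
- **(No Improvement on a Line)** For standard networks and distinct collinear inputs, $1-\Theta\le C/n$. In one example, $n(1-\Theta)\to1$. (See Proposition 3.)
- **(Consequences for Instability and Spurious Minima)** When the constant in (2) is positive, we obtain the order of the jump at the worst-case labels and the size of Christof's cone. (See Corollary 14.)

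### 2.3 Comparison with Known Results and Origin of the Techniques

Besides the bound $1/n$, the lower bounds for $1-\Theta$ in fixed dimension that we know of come from memorization. Baum (1988) isolates $d$ generic inputs in a thin slab. Bubeck et al. (2020, proof of Proposition 4) fit $d$ real labels in this way with four ReLUs, which gives $1-\Theta\ge d\lfloor w/4\rfloor/n$ for $p=1$ and large $n$. This still has order $1/n$.

In the other direction, it is well known that random labels correlate weakly with every class of polynomial size; see Kůrková and Sanguineti (2017). The upper bound in Theorem 13 is this standard argument. The contributions of this paper are that the logarithm is attained for *every* label vector, and the exact constant.

Theorem 8 is a statement about the inner size of a random polytope. For independent vertices, such results go back to Gluskin (1989); see Guédon et al. (2019) for a general version. Our vertices are strongly dependent, since about $n^d$ of them are generated by $n$ random points. For sampled orthonormal systems, Brugiapaglia and Adcock (2018) obtain bounds through the smallest singular value. These do not contain the factor $\sqrt{\log n}$ that we need.

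Several ideas in our proofs are borrowed:

- Lemma 5 uses Maurey's empirical method, as in Rudelson and Vershynin (2008).
- Discarding a few sample points online to keep a process balanced is called thinning (Dwivedi et al., 2019; Smirnov and Vershynin, 2025).
- The set $F$ in Definition 6 plays the role of a fingerprint in the container method (Balogh et al., 2015; Saxton and Thomason, 2015).
- Solutions of the backward heat equation serve as potentials in online learning (Harvey et al., 2020).
- Ridge functions with vanishing moments are used by Candès (1999).
- Lemma 10 is Gluskin's Gaussian form of the partial coloring method (Spencer, 1985; Gluskin, 1989).

## 3. Notation and Preliminaries

We identify a function $f$ with the vector $(f(x_i))_{i=1}^n$ when convenient, and write

$$\langle y,f\rangle=\sum_i y_i\cdot f(x_i),\qquad \|f\|_n^2=\frac{\langle f,f\rangle}n,\qquad \#T=|\{i:x_i\in T\}|,\qquad P_n(T)=\frac{\#T}n .$$

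Vector norms are denoted by $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$. The norms of $L^1(P)$ and $L^2(P)$ are $\|\cdot\|_1$ and $\|\cdot\|_2$, where $P$ is the law of the inputs. We put $[n]=\{1,\dots,n\}$. The constants $c,C>0$ may change from line to line and do not depend on $n$, which is assumed to be large. "With high probability" (w.h.p.) means with probability tending to one.

The *gain* of $f$ on $y$ is $G(y,f):=\langle y,f\rangle^2/\langle f,f\rangle$, with $0/0:=0$. We have $\min_{s\in\mathbb R}|y-sf|^2=|y|^2-G(y,f)$, and $\mathcal F$ is closed under multiplication by scalars. Hence

$$1-\Theta=\inf_{y\ne0}\ \sup_{f\in\mathcal F}\ \frac{G(y,f)}{|y|^2}. \tag{3}$$

**Assumption 1 (Random Inputs).** The inputs are independent with a common law $P$ on $\mathbb R^d$, whose density is at most $C(1+|x|)^{-d-1}$. There is an open convex set $\Omega$ with $P(\Omega)=1$ on which the density is locally bounded away from zero.

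**Setting 2 (Networks).** All networks are fully connected, have biases, and end with an affine layer. An activation is of *Heaviside type* if it equals $0$ on $(-\infty,0)$ and $1$ on $(0,\infty)$. A network is *standard* if it satisfies the hypotheses of Lemma 38 or Corollary 40 of Christof (2021). This means that its first hidden layer has width at least two and that one of the following holds:

- All activations are of Heaviside type.
- Each layer uses one of the activations sigmoid, tanh, arctan, soft-sign, ISRU, soft-clip, SQNL, ReLU, leaky ReLU, soft-plus, bent identity, SiLU, ISRLU, ELU. Layers with an unbounded activation have width at least two, and at least four in the case of the first layer.

We use the following known facts, together with Bernstein's inequality.

**(F1)** For a standard network and distinct inputs, $\Theta\le1-1/n$. Moreover, the closure of $\mathcal F$ in $\mathbb R^{np}$ contains all realizations of some standard network with Heaviside-type activations (Christof, 2021, Lemma 38, and Theorem 39 with its proof).

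**(F2)** Standard networks are definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ (van den Dries and Miller, 1994). Hence the subgraphs of their output components form a VC class. Also, for each such component, every line splits into at most $C$ intervals on which it is monotone and of constant sign, with $C$ depending only on the architecture (van den Dries, 1998, Chapters 3 and 5).

**(F3)** For fixed $m$, w.h.p. every intersection $T$ of at most $m$ half-spaces satisfies

$$\tfrac12P(T)-\frac{\log^2n}n\ \le\ P_n(T)\ \le\ 2P(T)+\frac{\log^2n}n . \tag{4}$$

This follows from the relative VC inequalities (Boucheron et al., 2005, Theorem 5.1).

**(F4)** A centered Gaussian vector $(Z_j)$ satisfies $\mathbb P(|Z_j|\le t_j\ \forall j)\ge\prod_j\mathbb P(|Z_j|\le t_j)$ (Šidák, 1967).

## 4. A Toy Problem: Inputs on a Line

**Proposition 3 (Sharpness of the Original Bound).** *Let $x_1,\dots,x_n$ be distinct points on a line.*

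*i) For every standard network, $1/n\le1-\Theta\le C/n$.*

*ii) For $p=1$ and one hidden layer of two neurons with activation $\mathbf 1_{(0,\infty)}$, we have $n(1-\Theta)\to1$.*

**Proof.** The lower bounds follow from (F1). Order the points along the line.

For i), put the labels $(-1)^i$ in the first output coordinate and zeros in the others. On each interval from (F2), the alternating sum of the first component of $f$ is at most its largest term in modulus. The Cauchy–Schwarz inequality gives $G(y,f)\le C$, and (3) yields the claim.

For ii), also set the first and the last $m=\lfloor\sqrt n\rfloor$ labels to zero. Each $f$ is constant on each of at most three consecutive blocks $I$ of indices. Therefore $G(y,f)\le\sum_I(\sum_{i\in I}y_i)^2/|I|$. Every block sum has modulus at most one, and the sum over an outer block vanishes unless $|I|>m$. Thus $1-\Theta\le(1+2/m)/(n-2m)$. ∎

This example suggests a heuristic for (2). There are about $n^d$ essentially different thin slabs. For Gaussian labels, each has gain above $t^2$ with probability about $e^{-t^2/2}$. With $n$ labels at one's disposal, one can repair about $n$ such violations, as the alternating signs do on a line. The equation $n^de^{-t^2/2}=n$ gives $t^2=2(d-1)\log n$ per slab. A slab costs two Heaviside neurons or three ReLUs.

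To prove (2), we must show that no choice of labels repairs substantially more than $n$ violations. We must also show that a network has no better use for its neurons than forming slabs.

## 5. Analysis in an Abstract Setting

In this section, $x_1,\dots,x_n$ are independent with law $P$ on an arbitrary probability space.

**Assumption 4 (Standing Assumptions for Section 5).** Constants $a>1$, $A>0$, and $\kappa\in(0,1/2)$ are fixed. For each large $n$, we are given measurable real functions $(\psi_\ell)_{\ell\in\Lambda}$ and a probability vector $\pi\in\mathbb R^\Lambda$ with these properties:

I) **(Size)** $|\Lambda|\le n^A$, $\|\psi_\ell\|_2=1$, and $|\psi_\ell|\le K:=n^{1/2-\kappa}$.

II) **(Bessel Bound)** $\|\sum_\ell v_\ell\psi_\ell\|_2^2\le n^{o(1)}|v|^2$, uniformly in $v\in\mathbb R^\Lambda$.

III) **(Even Coverage)** $|\pi|_\infty\le n^{-a}$, and $\sum_\ell\pi_\ell\psi_\ell^2\le1+A\log^{-3}n$ everywhere.

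Our goal is to show that every label vector without very large entries has correlation almost $\sqrt{2(a-1)n\log n}$ with many of the $\psi_\ell$. For $\mu\in\mathbb R^\Lambda$, define

$$\hat\mu:=\sum_\ell\mu_\ell\psi_\ell,\qquad q_\mu:=\sum_\ell|\mu_\ell|\psi_\ell^2 .$$

We fix numbers $0<\beta'<a-1$, $0<\gamma<\min(\kappa,a-1-\beta')$, and $0<\varepsilon\le1/12$.

### 5.1 Small Sets of Samples Have Little Influence

For $B\ge1$, we call $\mu$ *$B$-diffuse* if

$$|\mu|_1\le1,\qquad|\mu|_\infty\le n^{-1-\gamma},\qquad\int(q_\mu-B)_+\,dP\le n^{-\gamma/9}.$$

**Lemma 5 (Uniform Bounds for Diffuse Vectors).** *W.h.p., the following holds for all $B\ge1$, all $B$-diffuse $\mu$, and all $I\subset[n]$:*

$$\sum_{i\in I}q_\mu(x_i)\le CB|I|+n^{1-c},\qquad\sum_{i\in I}|\hat\mu(x_i)|\le C\sqrt{B|I|\log n}+n^{1/2-c}. \tag{5}$$

**Proof.** Since $q_\mu\le K^2$, we may assume $B\le K^2$. We call a power of two in $[n^{-2},n^2]$ *dyadic*.

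*Step 1: A counting event.* For a tuple $(g_1,\dots,g_s)$ of functions from $\{0\}\cup\{\pm\psi_\ell\}$, put $\tilde g=s^{-1}\sum g_j$ and $\tilde q=s^{-1}\sum g_j^2$. Let $\mathcal T_s$ consist of all resulting sets $\{\tilde q\ge v\}$ and $\{|\tilde g|\ge u,\ \tilde q\le v\}$ with dyadic $u,v$. Then $|\mathcal T_s|\le n^{Cs}$. For each fixed $T$, we have $\mathbb E\,n^{\gamma\#T/18}\le\exp(n^{1+\gamma/18}P(T))$. Markov's inequality and a union bound show that, w.h.p.,

$$\#T\le n^{1+\gamma/18}P(T)+Cs\qquad\text{for all }s\ge1,\ T\in\mathcal T_s. \tag{6}$$

Fix a sample with this property.

*Step 2: Sparse approximation.* Let $\mu$ be $B$-diffuse and $0<\lambda\le1$. Draw $s=\lceil C\lambda^{-1}\log n\rceil$ independent functions, each equal to $\operatorname{sgn}(\mu_\ell)\psi_\ell$ with probability $|\mu_\ell|$ and to zero otherwise. By Bernstein's inequality, the estimates

$$|\tilde q-q_\mu|\le\tfrac12q_\mu+K^2\lambda,\qquad|\tilde g-\hat\mu|\le\sqrt{q_\mu\lambda}+K\lambda \tag{7}$$

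fail at any given point with probability at most $n^{-10}$. Hence some tuple satisfies (7) at $x_1,\dots,x_n$ and outside a set of $P$-measure at most $n^{-8}$.

*Step 3: Large values of $q_\mu$.* Let $v\in[24B,K^2]$ be dyadic. Take $\lambda=v/(8K^2)$ and $T=\{\tilde q\ge v/4\}$. Where (7) holds, $q_\mu\ge v$ implies membership in $T$, and membership in $T$ implies $q_\mu\ge v/12$. Thus $P(T)\le24n^{-\gamma/9}/v+n^{-8}$. By (6),

$$\#\{q_\mu\ge v\}\le C\big(n^{1-\gamma/18}+K^2\log n\big)/v\le n^{1-4c}/v \tag{8}$$

for some $c\in(0,\kappa)$. Summation over dyadic $v$ gives the first bound in (5).

*Step 4: Large values of $\hat\mu$.* Let $u,v$ be dyadic with $1/(2n)\le u\le K$ and $\max(1,Ku)\le v\le100K^2$. Take $\lambda=u^2/(100v)$ and $T=\{|\tilde g|\ge u/2,\ \tilde q\le2v\}$. Note that $K^2\lambda\le v/100$ and $K\lambda\le u/100$.

Where (7) holds, the conditions $|\hat\mu|\ge u$ and $q_\mu\le v$ imply membership in $T$. In turn, membership in $T$ implies $q_\mu\le5v$ and then $|\hat\mu|\ge u/4$. By II), $\|\hat\mu\|_2^2\le n^{-1-\gamma+o(1)}$. Chebyshev's inequality and (6) now give $\#T\le Cvu^{-2}\log n$. After replacing $v$ by $\max(v,Ku)$ and rounding, we obtain

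$$\#\{|\hat\mu|\ge u,\ q_\mu\le v\}\le C\Big(\frac v{u^2}+\frac Ku\Big)\log n$$

for all real $u\in[1/n,K]$ and $v\in[1,48K^2]$.

Suppose that $q_\mu(x_i)\le v$ for all $i\in I'$. Since $|\hat\mu|\le K$, integrating the minimum of the last bound and $|I'|$ over $u$ yields

$$\sum_{i\in I'}|\hat\mu(x_i)|\le C\sqrt{v|I'|\log n}+CK\log^2n .$$

Apply this with $v=48B$ to the part of $I$ where $q_\mu\le48B$. The rest of $I$ splits into $O(\log n)$ dyadic levels of $q_\mu$, whose sizes are bounded by (8). This gives the second bound in (5). ∎

### 5.2 A Rejection Procedure

Put $t^2=2\beta'\log n$ and

$$\Phi(\zeta,s):=\frac1{\sqrt{1-s}}\exp\Big(\frac{t^2}2-\frac{(t-\zeta)^2}{2(1-s)}\Big),\qquad\zeta\in\mathbb R,\quad0\le s\le1-\frac\varepsilon2 .$$

Then $\Phi(0,0)=1$, $\Phi\le Cn^{\beta'}$, and $\Phi_s+\frac12\Phi_{\zeta\zeta}=0$. For $s\le1-\varepsilon$ and $|\xi|\le n^{-\kappa}\log n$, we have

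$$|\Phi_\zeta|\le n^{o(1)}(\Phi+1),\qquad\big|\Phi(\zeta+\xi,s+\xi^2)-\Phi-\Phi_\zeta\,\xi\big|\le n^{o(1)}(\Phi+1)|\xi|^3, \tag{9}$$

where omitted arguments are $(\zeta,s)$. Indeed, the differential equation removes the quadratic Taylor term in $\xi$. All derivatives of order at most three are bounded by $C(1+|t-\zeta|)^6\Phi$. If $|t-\zeta|\le\log n$, then $\Phi$ changes by a bounded factor during the step. Otherwise, these derivatives are at most one throughout the step.

We use $\Phi$ to shift weight to those $\ell$ whose normalized correlation with the labels approaches $t$. Samples that would unbalance the weights are set aside.

**Definition 6 (Guesses and the Procedure).** A *guess* is a triple $(z,F,j)$ with

$$z\in(\log n)^{-1}\mathbb Z^n,\quad|z|^2\le n,\quad|z|_\infty\le\log n,\qquad F\subset[n],\quad|F|\le2n^{1-\kappa},\qquad j\in\{0,\dots,n\}.$$

With $Q^{(j)}=(1-3\varepsilon)(1+\varepsilon)^jn$, define

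$$\tilde Q_\ell=n^\kappa\sum_{i\in F}z_i^2\psi_\ell(x_i)^2,\qquad L=\{\ell:Q^{(j)}\le\tilde Q_\ell<Q^{(j+1)}\},\qquad Q=(1+4\varepsilon)Q^{(j)}\ge n .$$

If $\pi(L)<\log^{-3}n$, the procedure stops without rejecting anything. Otherwise, put $\nu^0=\pi\mathbf 1_L/\pi(L)$. A *state* is a family $(\zeta_\ell,s_\ell)_{\ell\in L}$, initially zero. Its weights and its imbalance are

$$\nu_\ell=\nu^0_\ell\,\Phi(\zeta_\ell,s_\ell),\qquad\mathcal E=\int\Gamma(q_\nu-q_{\nu^0})\,dP,\qquad\text{where }\Gamma(\tau)=\sqrt{1+\tau^2}-1 .$$

Visit the indices $i\notin F$ in order of decreasing $|z_i|$, breaking ties by index. At the index $i$, put $\xi_\ell=z_i\psi_\ell(x_i)/\sqrt Q$ if $s_\ell\le1-\varepsilon$, and $\xi_\ell=0$ otherwise. Move to the state $(\zeta_\ell+\xi_\ell,s_\ell+\xi_\ell^2)_\ell$ if this increases $\mathcal E$ by at most $n^{-1-\gamma/4}$. If not, keep the old state and *reject* $i$.

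We write $E$ for the union of $F$ and the set of rejected indices.

At all times, $s_\ell\le1-\varepsilon/2$ and $\mathcal E\le n^{-\gamma/4}$. Jensen's inequality gives $\Gamma(\|q_\nu-q_{\nu^0}\|_1)\le\mathcal E$. Since $|\nu|_1=\int q_\nu\,dP$, every state satisfies

$$\|q_\nu-q_{\nu^0}\|_1\le2n^{-\gamma/8},\qquad|\nu|_1=1+o(1),\qquad|\nu|_\infty\le Cn^{\beta'-a}\log^3n\le n^{-1-\gamma}. \tag{10}$$

**Lemma 7 (Rejections Are Rare for All Guesses).** *W.h.p., for every guess and every $\tau\in[0,\log n]$, the set $E_\tau=\{i\in E:|z_i|>\tau\}$ satisfies*

$$|E_\tau|\le\frac{Cn}{(1+\tau^2)\sqrt{\log n}} . \tag{11}$$

**Proof.** Fix a guess. Condition on the samples with indices in $F$ and on those visited before $i$. Put $\bar\nu=\nu+\nu^0$. By (9), the proposed change of $\nu_\ell$ is $b_\ell\psi_\ell(x_i)+r_\ell$, where $b_\ell$ does not depend on $x_i$ and

$$|b_\ell|\le n^{-1/2+o(1)}\bar\nu_\ell,\qquad|r_\ell|\le n^{-3/2+o(1)}\bar\nu_\ell|\psi_\ell(x_i)|^3 .$$

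By (10), $|b|^2\le n^{-2-\gamma+o(1)}$. Since $|\Gamma'|\le1$ and $0\le\Gamma''\le1$, the proposed increase of $\mathcal E$ is at most

$$\Big|\sum_\ell b_\ell c_\ell\psi_\ell(x_i)\Big|+\frac12\int\Big(\sum_\ell b_\ell\psi_\ell(x_i)\psi_\ell(x)^2\Big)^2dP(x)+\sum_\ell|r_\ell|,$$

where $c_\ell=\int\Gamma'(q_\nu-q_{\nu^0})\psi_\ell^2\,dP\in[-1,1]$.

We take expectations over $x_i$ and apply II) to the first two terms. The three expectations are at most $n^{o(1)}|b|$, $n^{o(1)}K^2|b|^2$, and $n^{-3/2+o(1)}K$. Their sum is at most $n^{-1-\gamma/2+o(1)}$. By Markov's inequality, the conditional probability of rejecting $i$ is at most $n^{-\gamma/5}$. Consequently, the probability of at least $m/\sqrt{\log n}$ rejections in the first $m$ steps is at most

$$2^m\exp\big(-\tfrac\gamma5m\sqrt{\log n}\big).$$

Let $m\ge m_0:=\lceil n/\log^2n\rceil$. The first $m$ steps depend on the guess only through $j$, the set $F$, the set of the first $m$ visited indices, and the values of $z$ on these two sets. As $|F|\le m$, the number of possibilities is at most

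$$(n+1)(en/m)^{2m}(3\log^2n)^{2m}\le\exp(Cm\log\log n).$$

A union bound shows that, w.h.p., no guess produces $m/\sqrt{\log n}$ or more rejections in its first $m$ steps, for any $m\ge m_0$.

The indices outside $F$ with $|z_i|>\tau$ are visited first, and there are at most $2n/(1+\tau^2)$ of them. Moreover, $m_0\le Cn/(1+\tau^2)$ and $|F|\le m_0/\sqrt{\log n}$. This proves (11). ∎

### 5.3 Large Correlations for Every Label Vector

**Theorem 8 (Correlation Theorem).** *Let Assumption 4 hold, and let $0<\beta<a-1$. Then, w.h.p., for every $y\in\mathbb R^n$ with $|y|^2=n$ and $|y|_\infty\le\log n$, at least $n$ indices $\ell$ satisfy*

$$\langle y,\psi_\ell\rangle\ge\sqrt{2\beta n\log n}.$$

**Proof.** Choose $\beta'\in(\beta,a-1)$, and then $\varepsilon$ with $(1-\sqrt{8\varepsilon}-\varepsilon)\sqrt{\beta'}\ge\sqrt\beta$. By III) and $\int q_\pi\,dP=1$, we have $\|q_\pi-1\|_1\le2A\log^{-3}n$. The inequalities of Markov and Bernstein show that, w.h.p.,

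$$\sum_i|q_\pi(x_i)-1|\le n\log^{-5/2}n,\qquad\langle\psi_\ell,\psi_\ell\rangle\le2n\quad\text{for all }\ell .$$

Fix a sample that has these properties and those in Lemmas 5 and 7. All estimates below are uniform in $y$.

*Step 1: Choice of the guess.* Obtain $z$ by rounding the entries of $y$ toward zero to multiples of $1/\log n$. The numbers $Q_\ell=\sum_iz_i^2\psi_\ell(x_i)^2$ satisfy

$$Q_\ell\le2n\log^2n,\qquad\sum_\ell\pi_\ell Q_\ell=\sum_iz_i^2q_\pi(x_i)=(1+o(1))n .$$

Include each index in $F$ independently with probability $n^{-\kappa}$. Then $\tilde Q_\ell$ has mean $Q_\ell$, and its summands are at most $n^{1-\kappa}\log^2n$. By Bernstein's inequality, some $F$ with $|F|\le2n^{1-\kappa}$ satisfies $|\tilde Q_\ell-Q_\ell|\le\varepsilon n$ for all $\ell$.

For this $F$, we have $\sum_\ell\pi_\ell\tilde Q_\ell\ge(1-2\varepsilon)n$. The indices with $\tilde Q_\ell<Q^{(0)}$ contribute at most $(1-3\varepsilon)n$. The others occupy $O(\log\log n)$ levels $j$. We can thus choose $j$ with $\pi(L)Q\ge cn/\log\log n$. Since $Q\le Cn\log^2n$, the procedure does not stop at the outset. With $B:=2/\pi(L)$, and using $n\le\frac32Q^{(j)}$, we get

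$$Bn\le CQ\log\log n,\qquad1-6\varepsilon\le Q_\ell/Q\le1-\varepsilon\quad\text{for all }\ell\in L. \tag{12}$$

*Step 2: Putting the rejected samples back.* By (12), $s_\ell\le Q_\ell/Q\le1-\varepsilon$ throughout the procedure. With $e=y-z\mathbf 1_{[n]\setminus E}$, the final state therefore satisfies

$$\langle y,\psi_\ell\rangle=\sqrt Q\,\zeta_\ell+\langle e,\psi_\ell\rangle,\qquad Q_\ell-Qs_\ell=\sum_{i\in E}z_i^2\psi_\ell(x_i)^2\qquad(\ell\in L).$$

We have $q_{\nu^0}\le B$. By (10), every $\mu$ with $|\mu_\ell|=\nu_\ell/2$ is thus $B$-diffuse. Let the signs of $\mu$ agree with those of $\langle e,\psi_\ell\rangle$. Since $|e_i|\le1/\log n+|z_i|\mathbf 1_E(i)$, the estimates (5), (11), and (12) give

$$\begin{aligned}\sum_\ell\nu_\ell|\langle e,\psi_\ell\rangle|=2\langle e,\hat\mu\rangle&\le\frac2{\log n}\sum_{i}|\hat\mu(x_i)|+2\int_0^{\log n}\sum_{i\in E_\tau}|\hat\mu(x_i)|\,d\tau\\&\le C\sqrt{Bn\log n}\,\frac{\log\log n}{\log^{1/4}n}+Cn^{1/2-c}\log n=o\big(t\sqrt Q\big).\end{aligned}$$

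In the same way,

$$\sum_\ell\nu_\ell(Q_\ell-Qs_\ell)=\int_0^{\log n}2\tau\sum_{i\in E_\tau}q_\nu(x_i)\,d\tau\le CBn\frac{\log\log n}{\sqrt{\log n}}+Cn^{1-c}\log^2n=o(Q).$$

Hence $|\langle e,\psi_\ell\rangle|\le\varepsilon t\sqrt Q$ and $s_\ell\ge1-7\varepsilon$ hold outside a set of indices of $\nu$-mass $o(1)$.

*Step 3: Conclusion.* The indices with $\Phi(\zeta_\ell,s_\ell)<1/2$ have $\nu$-mass at most $1/2$. After removing them as well, a set of mass at least $1/3$ remains. By (10), it has at least $n$ elements. For each of them, $\Phi\ge1/2$ implies

$$(t-\zeta_\ell)^2\le(1-s_\ell)(t^2+C)\le8\varepsilon t^2 .$$

Thus $\langle y,\psi_\ell\rangle\ge(1-\sqrt{8\varepsilon}-\varepsilon)\,t\sqrt Q\ge\sqrt{2\beta n\log n}$. ∎

## 6. Application to Neural Networks

### 6.1 Every Label Vector Correlates with Thin Slabs

Let $\phi$ be either $\mathbf 1_{(0,1)}$ or the hat function $(1-|s|)_+$. A *slab function* is a multiple of $x\mapsto\phi(v\cdot x-b)$, where $v\in\mathbb R^d$ and $b\in\mathbb R$.

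**Proposition 9 (Gain of Slab Functions).** *Let Assumption 1 hold with $d\ge2$. Fix $r\in\mathbb N$ and $0<\beta<d-1$. Then, w.h.p., for every $y\in\mathbb R^n$ with $|y|^2=n$, some sum $f$ of $r$ slab functions satisfies $G(y,f)\ge2\beta r\log n$.*

**Proof.** Fix $\beta_1\in(\beta,d-1)$ and $\kappa>0$ such that $a:=d-5d\kappa>1+\beta_1$. Fix an integer $M\ge(d+2)/\kappa$, and put

$$\delta=n^{-1+3\kappa},\qquad R=n^\kappa,\qquad\vartheta=n^{-1+5\kappa}.$$

*Step 1: A profile with vanishing moments.* The map $j\mapsto\int s^m\phi(s-j)\,ds$ is a polynomial of exact degree $m$. Hence there is a function $\omega=\sum_{j=0}^{M-1}c_j\phi(\cdot-j)$ with $c_j=O(1)$ and $\int s^m\omega=R^{-m}\int s^m\phi$ for $0\le m<M$. Define

$$g=\phi-R^{-1}\omega(\cdot/R).$$

The moments of $g$ of order less than $M$ vanish, and $g$ is supported in $[-MR,MR]$. Its supremum norm, $L^1$-norm, and total variation are $O(1)$. Moreover, $\int(g-\phi)^2=O(1/R)$.

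*Step 2: Properties I) and III).* Let $U$ be a $\vartheta$-separated set of unit vectors in a small fixed spherical cap, with $|U|\asymp\vartheta^{1-d}$. For $\ell=(u,b)$ with $u\in U$ and $b\in(\delta/\log^3n)\mathbb Z$, put $g_\ell(x)=g((u\cdot x-b)/\delta)$. The density of $u\cdot x$ is at most $C(1+|s|)^{-2}$, so

$$\|g_\ell\|_2^2\le C\delta(1+|b|)^{-2}. \tag{13}$$

Let $\Lambda$ be the set of $\ell$ with $\|g_\ell\|_2^2\ge\delta\log^{-6}n$. For $\ell\in\Lambda$, put $\psi_\ell=g_\ell/\|g_\ell\|_2$, and let $\pi_\ell$ be proportional to $\|g_\ell\|_2^2$. By (13), each direction contributes $O(\delta^{-1}\log^6n)=o(n)$ indices. Thus $|\Lambda|\le n^d$. Also $|\psi_\ell|\le C\delta^{-1/2}\log^3n\le K$, which gives I).

Since $g^2$ has bounded variation, comparing a Riemann sum with its integral gives

$$\sum_bg_{(u,b)}(x)^2=\log^3n\int g^2+O(1)\qquad\text{for all }u,x .$$

By (13), the indices of one direction that are not in $\Lambda$ have total squared norm at most

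$$C\log^3n\int\min\big(\log^{-6}n,(1+|b|)^{-2}\big)\,db=O(1).$$

Therefore $\sum_{\ell\in\Lambda}\|g_\ell\|_2^2=|U|(\log^3n\int g^2+O(1))$. It follows that $q_\pi\le1+O(\log^{-3}n)$ and $\pi_\ell\le C\delta\vartheta^{d-1}\le n^{-a}$. This is III).

*Step 3: Property II).* The density of $P$ is at most $C\chi$, where $\chi(x)=(1+|x|^2)^{-(d+1)/2}$. It suffices to bound the absolute row sums of the Gram matrix in $L^2(\chi\,dx)$. Fix $\ell=(u,b)$. For the indices $\ell'$ with the same direction, the sum of the $|g_{\ell'}|$ is pointwise $O(\log^3n)$. So these indices contribute $O(\delta\log^3n)$ to $\sum_{\ell'}|\int g_\ell g_{\ell'}\chi|$.

Let $\ell'$ have a direction $u'\ne u$. Choose $v$ with $u\cdot v=1$, $u'\cdot v=0$, and $|v|\le C/\vartheta$. By the vanishing moments, $g$ is the $M$-th derivative of a compactly supported function of size $O(R^M)$. The function $g_{\ell'}$ is constant on lines parallel to $v$. Integrating by parts $M$ times on these lines gives

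$$\Big|\int g_\ell g_{\ell'}\chi\,dx\Big|\le C(R\delta)^M\int|\partial_v^M\chi|\,dx\le C(R\delta/\vartheta)^M\le Cn^{-d-2}.$$

After normalization, the row sums are $O(\log^9n)$. This proves II).

*Step 4: Selecting $r$ slabs.* Write $\psi_\ell=\varphi_\ell+\sum_{j<M}\omega_{\ell,j}$, where $\varphi_\ell$ comes from $\phi$ and the $\omega_{\ell,j}$ come from the terms of $\omega$. All of these are slab functions bounded by $K$, and

$$\|\omega_{\ell,j}\|_2^2\le CR^{-1}\log^6n,\qquad\|\varphi_\ell\|_2=1+o(1).$$

For different directions $u,u'$, the joint density of $(u\cdot x,u'\cdot x)$ is at most $C/\vartheta$. Hence $\int\varphi_\ell\varphi_{\ell'}\,dP\le C\delta\vartheta^{-1}\log^6n=o(1)$. By Bernstein's inequality, w.h.p. and uniformly in the indices,

$$\langle\omega_{\ell,j},\omega_{\ell,j}\rangle\le n^{1-\kappa/2},\qquad\langle\varphi_\ell,\varphi_\ell\rangle=n+o(n),\qquad\langle\varphi_\ell,\varphi_{\ell'}\rangle=o(n)\quad(u\ne u').$$

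Now let $|y|^2=n$. If one slab function has gain above $\log^2n$, we are done, so assume that none has. The inputs are almost surely distinct, and each of them can then be isolated by a slab function. Thus $|y|_\infty\le\log n$. The same assumption gives $|\langle y,\omega_{\ell,j}\rangle|\le n^{1/2-\kappa/4}\log n$.

By Theorem 8, at least $n$ indices satisfy $\langle y,\varphi_\ell\rangle\ge(1-o(1))\sqrt{2\beta_1n\log n}$. Each direction accounts for $o(n)$ indices, so we can select $r$ of them with distinct directions. Their sum $f$ has $\langle f,f\rangle=(r+o(1))n$. Hence $G(y,f)\ge(2\beta_1r-o(1))\log n$. ∎

### 6.2 Construction of Labels That No Shallow Network Fits Better

In this subsection, Assumption 1 holds, and $\mathcal F$ has one hidden layer of width $w$ with activation $\sigma$. We consider two cases:

- $\sigma$ is of Heaviside type, and $k:=2$.
- $\sigma(s)=\max(0,s)+\alpha\min(0,s)$ with $\alpha\ne1$, and $k:=3$.

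We put $r=\lfloor w/k\rfloor$.

Fix $\varepsilon\in(0,1/2)$ and a compact polytope $\Pi\subset\Omega$ with $P(\Pi)>1-\varepsilon$. Call a sample *regular* if $P_n(\Pi)\ge1-\varepsilon$ and if (4) holds for all boxes of any orientation and for all intersections of $\Pi$ with at most four half-spaces. By (F3), the sample is regular w.h.p.

Let $\mathcal H$ be the set of functions $h(x)=u\cdot x-b$ with $|u|=1$. We write $|h-h'|$ for the Euclidean distance of the coefficients $(u,b)$. Put $D=1+\max_\Pi|x|$ and $\mathcal H_0=\{h\in\mathcal H:|b|\le D\}$. The signs of $h$ and $h'$ can differ at $x\in\Pi$ only if $|h(x)|\le D|h-h'|$.

We choose the following nets, each of minimal size:

- $\mathcal N_0$ is a $(1/\log n)$-net of $\mathcal H_0$.
- $\mathcal N_1$ is a $(1/n)$-net of $\mathcal H_0$.
- For $h\in\mathcal N_1$, the set $\mathcal N(h)$ is the union over $0\le j\le\log_2n$ of $(2^{-j}/\log n)$-nets of the balls of radius $2^{-j}$ around $h$ in $\mathcal H$.

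Then $|\mathcal N_1|=O(n^d)$, and the other nets have size $(\log n)^{O(1)}$. We also put $T(h)=\{x\in\Pi:|h(x)|\le\log^4n/n\}$.

For $H\subset\mathcal H$ with $|H|\le8w$ and $T\subset\Pi$, let $V(H,T)\subset\mathbb R^{np}$ be the space of all vectors $g\mathbf 1_T$, where $g$ is affine on each set on which $(\operatorname{sgn}h)_{h\in H}$ is constant. These spaces have bounded dimension. For a given $T$, there are at most $(2+\#T)^C$ of them, because affine functions have polynomially many sign patterns on a finite set. Define

$$\begin{aligned}\mathcal V_0&=\{V(H,\Pi):H\subset\mathcal N_0\},\\ \mathcal V_1&=\{V(H,\Pi)+V(H',T(h)):h\in\mathcal N_1,\ H\subset\mathcal N(h),\ H'\subset\mathcal H\},\\ \mathcal V_2&=\{V(H,\Pi):H\subset\mathcal H\}.\end{aligned}$$

For a regular sample, $\#T(h)=O(\log^4n)$. Hence $|\mathcal V_0|\le\log^Cn$, $|\mathcal V_1|\le n^d\log^Cn$, and $|\mathcal V_2|\le n^C$.

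**Lemma 10 (Hard Labels).** *For every regular sample of large size, there is a $y\in\mathbb R^{np}$ with $y_i=0$ for $x_i\notin\Pi$ and $|y|^2\ge(1-2\varepsilon)np$ whose orthogonal projections satisfy*

$$|\operatorname{proj}_Vy|\le\begin{cases}2,&V\in\mathcal V_0,\\(1-\varepsilon)^{-1}\sqrt{2(d-1+\varepsilon)\log n},&V\in\mathcal V_1,\\C\sqrt{\log n},&V\in\mathcal V_2.\end{cases}$$

**Proof.** Let $y$ be standard Gaussian on the coordinates with $x_i\in\Pi$ and zero elsewhere. Choose an $\varepsilon$-net of bounded size in the unit sphere of each space $V$. For the net vectors $v$ of the three families, require that $|\langle y,v\rangle|$ is at most $1$, $\sqrt{2(d-1+\varepsilon)\log n}$, and $C\sqrt{\log n}$, respectively. These conditions imply the asserted bounds on the projections.

By (F4) and the Gaussian tail bound, for large $C$ they all hold with probability at least

$$\exp\big(-\log^Cn-n^{1-\varepsilon}\log^Cn-1\big)=e^{-o(n)}.$$

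On the other hand, $|y|^2$ is chi-squared with at least $(1-\varepsilon)np$ degrees of freedom. So $|y|^2<(1-2\varepsilon)np$ has probability at most $e^{-cn}$. Some realization therefore has all the required properties. ∎

The next lemma shows that these test spaces capture all networks. No bound on the weights is assumed, so we must account for cancellation between neurons at every scale.

**Lemma 11 (Decomposition of Shallow Networks).** *Consider a sequence of regular samples with sizes $n\to\infty$, and networks $f=f^{(n)}\in\mathcal F$ with $\|f\|_n=1$. Along a subsequence, we have on the sample*

$$f\mathbf 1_\Pi=g_0+g_1+\dots+g_r+e .$$

*Here, $g_0$ lies in a space from $\mathcal V_0$, each of $g_1,\dots,g_r$ lies in a space from $\mathcal V_1$, $e$ lies in a space from $\mathcal V_2$, and*

$$\|g_0\|_n=O(1),\qquad\sum_{j=1}^r\|g_j\|_n^2\le1+o(1),\qquad\|e\|_n=o(1).$$

**Proof.** We pass to subsequences finitely many times, so that all limits used below exist, possibly as $\pm\infty$. Constants may depend on the subsequence. Write

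$$f=A+\sum_{i=1}^wJ_i\,\tau_i(h_i),$$

where $A$ is affine and $h_i\in\mathcal H$. If $k=2$, then $J_i=a_i\in\mathbb R^p$, and $\tau_i$ is of Heaviside type with $\tau_i(0)\in\{\sigma(0),1-\sigma(0)\}$. If $k=3$, then $J_i=a_ih_i$ and $\tau_i=\mathbf 1_{(0,\infty)}$. This form allows us to replace $h_i$ by $-h_i$. We may thus assume that functions $h_i$ with the same limiting hyperplane have the same limit.

Let $I$ be the set of those $i$ for which $h_i$ has a finite limit whose zero set meets $\Pi$. For large $n$, these $h_i$ lie in $\mathcal H_0$, and all other neurons are affine on $\Pi$.

*Step 1: Clusters.* Put $\delta_*=\log^3n/n$. For nonempty $S\subset I$, define

$$\theta_S=\max\Big(\delta_*,\max_{i,j\in S}|h_i-h_j|\Big),\qquad J_S=\sum_{i\in S}J_i,$$

and let $h_S$ be one of the $h_i$ with $i\in S$.

The *top clusters* are the classes of indices in $I$ with the same limit. For them, put $\Delta_S=1$. A cluster $S$ is *terminal* if $\theta_S=O(\delta_*)$. Otherwise $\delta_*=o(\theta_S)$, and the *children* of $S$ are the classes of the relation $|h_i-h_j|=o(\theta_S)$ on $S$. There are at least two of them. Each child $S'$ is a cluster, with $\Delta_{S'}:=\theta_S$.

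This produces at most $2w$ clusters. Each satisfies

$$\theta_S=o(\Delta_S),\qquad|h_j-h_S|\ge c\Delta_S\quad\text{for }j\in I\setminus S .$$

Let $Z_S$ be the limiting hyperplane of $h_S$. For $h_j\ne h_S$, define $m_j=\lim(h_j-h_S)/|h_j-h_S|$ if $j$ is in the same top cluster as $S$, and $m_j=\lim h_j$ otherwise. Then

$$m_j\text{ does not vanish identically on }Z_S. \tag{14}$$

In the first case, $m_j$ is a nonzero affine function whose gradient is parallel to $Z_S$, because $h_j$ and $h_S$ have unit gradients. In the second case, $m_j$ is infinite or has a different zero hyperplane.

*Step 2: An inverse inequality.* We claim that, for every cluster $S$ and every fixed $C'$,

$$|J_S|=O(\Delta_S^{-1/2})\quad\text{on }\{x:|x|\le C',\ |h_S(x)|\le C'\Delta_S\}. \tag{15}$$

By (14), there is a closed ball $\mathcal B\subset\Omega$, centered on $Z_S$, on which no $m_j$ with $j\notin S$ vanishes. For small $c$ and large $n$, no $h_j$ with $j\notin S$ then vanishes on the convex set $\mathcal B\cap\{|h_S|\le2c\Delta_S\}$.

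This set contains two boxes $T^\pm$ that have a cubical base of fixed size parallel to $\{h_S=0\}$ and on which $\pm h_S$ ranges over $[c\Delta_S,2c\Delta_S]$. All $h_i$ with $i\in S$ have sign $\pm$ on $T^\pm$. Hence $f$ equals an affine map $A^\pm$ on $T^\pm$, and $A^+-A^-=J_S$.

A real affine function on a box attains its largest modulus at a vertex. It keeps at least half of this modulus on the copy of the box scaled by $1/4$ about that vertex. For $T^\pm$, this copy has empirical measure at least $c\Delta_S$, by (4) and Assumption 1. From $\|f\|_n=1$, we obtain $|A^\pm|=O(\Delta_S^{-1/2})$ on $T^\pm$. The set in (15) lies in a bounded dilate of each box, so (15) follows.

*Step 3: Telescoping.* Define functions on $\Pi$, extended by zero, by

$$f_S=\begin{cases}\displaystyle\sum_{i\in S}J_i\tau_i(h_i)-J_S\mathbf 1_{\{h_S>0\}},&S\text{ terminal},\\[3mm]\displaystyle\sum_{S'\text{ child of }S}J_{S'}\big(\mathbf 1_{\{h_{S'}>0\}}-\mathbf 1_{\{h_S>0\}}\big),&\text{otherwise}.\end{cases}$$

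Then, with some affine map $A'$,

$$f\mathbf 1_\Pi=f_0+\sum_Sf_S,\qquad f_0=\Big(A'+\sum_{S\text{ top}}J_S\mathbf 1_{\{h_S>0\}}\Big)\mathbf 1_\Pi .$$

The function $f_S$ vanishes outside $T_S=\{x\in\Pi:|h_S(x)|\le D\theta_S\}$, and $P_n(T_S)=O(\theta_S)$. Applying (15) to the children gives

$$|f_S|=O(\theta_S^{-1/2})\qquad\text{for nonterminal }S. \tag{16}$$

Moreover, $f_0=O(1)$. Indeed, $J_S=O(1)$ on $\Pi$ for top clusters. On a fixed cube in $\Pi$ that misses all limiting hyperplanes, $f=f_0$ is affine, and it is bounded by the argument of Step 2. This bounds $A'$ on $\Pi$.

*Step 4: Clusters with fewer than $k$ neurons are negligible.* For such a cluster, we show that $|f_S|=O(\Delta_S^{-1/2})$. This gives $\|f_S\|_n^2=O(\theta_S/\Delta_S)=o(1)$.

For a singleton, $|f_S|\le C|J_S|$, and (15) applies. It remains to treat $k=3$ and, say, $S=\{1,2\}$ with $h_S=h_1$. Whether or not $S$ is terminal,

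$$f_S=a_2h_2\big(\mathbf 1_{\{h_2>0\}}-\mathbf 1_{\{h_1>0\}}\big)\quad\text{on }\Pi,\qquad\text{so}\qquad|f_S|\le D|a_2|\,|h_2-h_1| .$$

We may assume $h_2\ne h_1$. By (14), there is a bounded sequence of points on $\{h_1=0\}$ at which $|J_S|=|a_2h_2|\ge c|a_2|\,|h_2-h_1|$. Now (15) gives the claim.

*Step 5: Almost orthogonality.* Call a cluster *large* if it has at least $k$ elements. Let $T_*$ be the union of the $T_S$ over all large terminal clusters. By removing overlaps successively, split $T_*$ into disjoint sets $T_S'\subset T_S$. For large $S$, put $\bar f_S=f\mathbf 1_{T'_S}$ if $S$ is terminal, and $\bar f_S=f_S$ otherwise. All these functions have bounded norm $\|\cdot\|_n$.

We have $P_n(T_*)=O(\delta_*)$. By (16), the restrictions of $f_0$ and of the nonterminal $f_S$ to $T_*$ have norm $o(1)$. Together with Step 4, this gives

$$\Big\|f\mathbf 1_\Pi-f_0-\sum_{S\text{ large}}\bar f_S\Big\|_n=o(1). \tag{17}$$

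We claim that the pairwise inner products of $f_0$ and the $\bar f_S$ are $o(n)$. For pairs that involve a terminal cluster, this follows from the preceding paragraph or from disjointness. For pairs that involve $f_0$, it follows from $P_n(T_S)=o(1)$. For distinct nonterminal $S,S'$, by (16) it suffices to show

$$P_n(T_S\cap T_{S'})=o\big(\sqrt{\theta_S\theta_{S'}}\big).$$

This is clear unless $\theta_S\asymp\theta_{S'}$. In that case, the clusters are not nested, so $h_{S'}=h_j$ for some $j\notin S$, and $\theta_S=o(|h_j-h_S|)$. Consequently, $m_j=o(1)$ on $T_S\cap T_{S'}$. By (14), the projection of this set onto $\{h_S=0\}$ is empty or has $(d-1)$-dimensional volume $o(1)$. Its volume is therefore $o(\theta_S)$, and (4) proves the claim.

*Step 6: Grouping and rounding.* The inclusion-minimal large clusters are disjoint, so there are at most $r$ of them. Choose an index $i_j$ in the $j$-th one, and an $\hat h_j\in\mathcal N_1$ within $1/n$ of $h_{i_j}$. Assign each large cluster $S$ to one $j$ with $i_j\in S$.

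If $S$ is terminal, then $T_S\subset T(\hat h_j)$. Hence $\bar f_S\in V(H',T(\hat h_j))$, where $H'$ consists of the $h_i$ and the functions that define the boundaries of the slabs in $T_*$.

If $S$ is not terminal, all $h_i$ with $i\in S$ are within $2\theta_S$ of $\hat h_j$. In the indicator functions in $f_S$, replace them by elements of $\mathcal N(\hat h_j)$ at distance $O(\theta_S/\log n)$. By (15) and (4), this changes $f_S$ by $O(\theta_S^{-1/2})$ on a set of empirical measure $O(\theta_S/\log n)$. The change has norm $o(1)$.

Let $g_j$ be the sum of the resulting functions assigned to $j$, with $g_j=0$ for unused $j$. It lies in a space from $\mathcal V_1$. Obtain $g_0$ from $f_0$ by rounding to $\mathcal N_0$ in the same way.

The remainder $e$ involves at most $w$ original hyperplanes, $2w$ slab boundaries, and $5w$ rounded hyperplanes. It thus lies in a space from $\mathcal V_2$. The norm estimates follow from (17), the almost orthogonality, and $\|f\mathbf 1_\Pi\|_n\le1$. ∎

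### 6.3 The Main Theorems and Their Consequences

**Theorem 12 (Exact Asymptotics for Shallow Networks).** *Fix $d,p,w\in\mathbb N$, and let Assumption 1 hold. Let $\mathcal F$ have one hidden layer of width $w$. Put $k=2$ if its activation is of Heaviside type, and $k=3$ if it is $\sigma(s)=\max(0,s)+\alpha\min(0,s)$ with $\alpha\ne1$. In both cases,*

$$\frac{np}{\log n}\big(1-\Theta(\mathcal F,\mathbf x)\big)\longrightarrow2(d-1)\Big\lfloor\frac wk\Big\rfloor\qquad\text{in probability.}$$

**Proof.** Put $r=\lfloor w/k\rfloor$.

For the lower bound, we may assume $d\ge2$ and $r\ge1$. If $k=3$, the hat function equals $(\sigma(s+1)-2\sigma(s)+\sigma(s-1))/(1-\alpha)$. If $k=2$, then $\mathbf 1_{(0,1)}(s)=\sigma(s-\eta)-\sigma(s-1+\eta)$ on any given finite set, for small $\eta>0$. So the network realizes every sum of $r$ slab functions on the sample, in any one output coordinate.

Some output coordinate of $y$ carries at least the share $1/p$ of $|y|^2$. Applying Proposition 9 to this coordinate and using (3), we get $1-\Theta\ge2\beta r\log n/(np)$ w.h.p., for every $\beta<d-1$.

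For the upper bound, take a regular sample and the labels $y$ from Lemma 10. Consider any sequence as in Lemma 11. Along a subsequence, the two lemmas and the Cauchy–Schwarz inequality give

$$\sqrt{G(y,f)}=\frac{|\langle y,f\mathbf 1_\Pi\rangle|}{\sqrt n}\le\frac{\sqrt{2r(d-1+\varepsilon)\log n}}{1-\varepsilon}+o\big(\sqrt{\log n}\big).$$

Since the sequence was arbitrary, this bound on the gain holds uniformly over all regular samples and all $f\in\mathcal F$. By (3), w.h.p.,

$$\frac{np}{\log n}(1-\Theta)\le\frac{2r(d-1+\varepsilon)}{(1-\varepsilon)^2(1-2\varepsilon)}+o(1).$$

As $\varepsilon$ is arbitrary, the proof is complete. ∎

**Theorem 13 (Exact Order for Standard Networks).** *Fix a standard network of any depth.*

*i) There is a constant $C$ such that $1-\Theta\le C\log n/n$ for all $n\ge2$ and all inputs.*

*ii) If Assumption 1 holds and $d\ge2$, then $1-\Theta\ge2\beta\log n/(np)$ w.h.p., for every $\beta<d-1$.*

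**Proof.** For i), we use labels in the first output coordinate only, so we may assume $p=1$. Consider the $f\in\mathcal F$ with $\langle f,f\rangle=1$. The vector $(\lfloor nf(x_i)\rfloor)_i$ is determined by the trace of the subgraph of $f$ on a fixed set of $n(2n+1)$ points. By (F2) and the Sauer–Shelah lemma, it takes at most $n^C$ values. Choose one representative $f$ for each value.

By Hoeffding's inequality, some $y\in\{-1,1\}^n$ satisfies $|\langle y,f\rangle|\le C\sqrt{\log n}$ for all representatives. Replacing any $f$ by its representative changes $\langle y,f\rangle$ by at most one. Now (3) gives i).

For ii), by (F1) it suffices to treat Heaviside-type activations. The difference of two first-layer neurons gives the indicator of a slab on the sample. Each further layer passes it on through $s\mapsto\sigma(s-1/2)$. The claim follows from Proposition 9 with $r=1$, as in the previous proof. ∎

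We finally insert Theorem 12 into the two quantitative results of Christof (2021). A *best approximation* of $y$ is a nearest point in the closure of $\mathcal F$ in $\mathbb R^{np}$. For a subspace $V$ that the network parameterizes locally, his Theorem 22 yields spurious local minima for all labels in the cone

$$\mathcal K=\{y:|\operatorname{proj}_Vy|^2<(1-\Theta)|y|^2\}.$$

**Corollary 14 (Size of the Jump and of the Cone).** *In the situation of Theorem 12, suppose that $\lambda:=(d-1)\lfloor w/k\rfloor>0$. The following holds, with $o(1)$ understood in probability.*

*i) For every unit label vector that attains $\Theta$, the diameter of its set of best approximations is between $2-o(1)$ and $2\sqrt2+o(1)$ times $\sqrt{\lambda\log n/(np)}$.*

*ii) If $V$ has fixed dimension $v\ge1$, the complement of $\mathcal K$ occupies the fraction $n^{-\lambda+o(1)}$ of the unit sphere.*

**Proof.** W.h.p., $0<\Theta<1$. In this case, the proof of Theorem 15 of Christof (2021) shows that the diameter in i) is at least $\sqrt{2\Theta(1-\Theta)}$. Every best approximation is orthogonal to its residual and thus has norm $\sqrt{1-\Theta}$. So the diameter is at most $2\sqrt{1-\Theta}$. Theorem 12 now gives i).

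For a uniformly distributed unit vector $y$, the variable $|\operatorname{proj}_Vy|^2$ has the beta distribution with parameters $v/2$ and $(np-v)/2$. Its upper tail at $s\asymp\log n/n$ is $n^{o(1)}e^{-nps/2}$. Taking $s=1-\Theta$ gives ii). ∎

For comparison, the bound $\Theta\le1-1/n$ only guarantees that $\mathcal K$ occupies a constant fraction of the sphere. Part ii) gives the exact reach of this criterion. For leaky ReLU networks with scalar output, other arguments produce spurious local minima for all labels that no affine function fits (Yun et al., 2019; Christof and Kowalczyk, 2022).

## 7. Concluding Remarks

For a fixed standard network, the estimate $1-\Theta\ge1/n$ can be improved by a factor of order $\log n$ and by no more. Whether this factor appears depends on the inputs. It is absent on a line and present for random inputs in every dimension $d\ge2$. In the latter case, labels cannot be arranged to cancel in all thin slabs at once. In particular, Proposition 9 shows that w.h.p. every two-coloring of the sample has a slab with $m\ge1$ points in which the two color counts differ by at least $\sqrt{(2d-2-o(1))\,m\log n}$.

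We have determined the constant only for one hidden layer with a Heaviside or (leaky) ReLU activation. For smooth activations and for deep networks, Theorem 13 gives the order, and the constant remains open. Our results also do not cover architectures or input dimensions that grow with $n$, and the subsequence argument in Lemma 11 gives no rate of convergence in (2).
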